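# Minimax Regret Pricing of Multiple Goods: Separation by Comparison

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller offers several goods to one risk-neutral buyer with additive values. She knows only that each value lies between zero and a given upper bound, which exceeds her cost. Koçyiğit, Rujeerapaiboon and Kuhn proved that selling the goods separately at randomized prices minimizes her worst-case regret over all incentive compatible and individually rational mechanisms. We give a simpler proof. Given any competing mechanism, we select, from a suitable box of buyer types, the type who gains most from switching to it. This type receives no more of any good and keeps at least as much utility, so he is no more profitable to the seller. The argument needs only a maximum of a continuous function and a difference quotient. It uses no duality, worst-case distribution, integration or single-item pricing theorem. It also solves the problem restricted to deterministic mechanisms. For completeness, we verify the associated Nash equilibrium by a separate, standard calculation.

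## 1. Introduction

How should a seller ("she") price several goods if all she knows about the buyer ("he") is an upper bound on his value for each? Under the minimax regret criterion, she compares her profit with what she could have earned by knowing his values, and she minimizes the largest shortfall. Bergemann and Schlag (2008) solved this problem for one good and found an optimal random price with a logarithmic distribution function. Koçyiğit, Rujeerapaiboon and Kuhn (2022), henceforth KRK, proved that with several goods and additive values it is optimal to use this random price for each good separately. Thus neither bundling nor general lotteries can improve the guarantee. Carroll (2017) obtained a related separation theorem for a seller who knows the marginal distributions of the values and maximizes worst-case expected revenue.

Evaluating the separable mechanism is easy. The difficulty is to show that no other mechanism does better, and the proofs we know all construct a dual certificate or a worst-case distribution. KRK discretize the problem, exhibit feasible solutions of the dual linear programs, and pass to a limit. The proof of their saddle point theorem contains a second argument, which is the shortest earlier one known to us. It specifies a distribution on a line segment, reduces the seller's best response to a single-item problem, and invokes the optimality of posted prices (Myerson 1981, Riley and Zeckhauser 1983). Zhang (2022) gives another proof, based on virtual values in quantile space under the same distribution. His paper and Koçyiğit, Kuhn and Rujeerapaiboon (2024) also treat several bidders.

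We instead compare a competing mechanism with the separable one at a single value profile, found by maximizing the difference of the buyer's two utility functions. The ingredients are classical. Describing a mechanism by its utility function goes back at least to Rochet (1985, 1987). Inspecting a maximum of the difference between a nonsmooth function and a smooth one is the basic device of viscosity solutions (Crandall and Lions 1983). Mechanisms whose revenue cannot be improved at all profiles simultaneously are studied by Manelli and Vincent (2007) and Börgers, Li and Wang (2024). To our knowledge, the separation theorem has not been proved in this way before.

The theorems below and the optimal strategies are due to KRK. The contributions of this paper concern the proofs.

1. We prove the separation theorem (Theorem 1 of KRK) for any number of goods and with their general costs and upper bounds. The lower bound rests on one short comparison lemma and requires no computation beyond evaluating the candidate mechanism.

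2. We show that the same lemma, applied to an affine function, gives the optimal deterministic mechanism (Theorem 3 of KRK). This replaces their analysis of bundle prices and bilevel programs.

We also include a self-contained proof of their saddle point theorem (Theorem 2 of KRK). That proof condenses the known line segment argument. We claim no novelty for it, and the other results do not use it.

Section 2 states the problem. Section 3 treats general mechanisms, and Section 4 treats deterministic ones. Theorem numbers attributed to KRK refer to their preprint.

**Notation.** Let $\mathcal J=\{1,\dots,J\}$. We write $\mathbf 1_{\mathcal S}$ for the indicator vector of $\mathcal S\subseteq\mathcal J$ and $\mathbf 1$ for $\mathbf 1_{\mathcal J}$. Vector inequalities and positive parts $(\cdot)^+$ are componentwise, and $[\boldsymbol x,\boldsymbol y]$ is the box $\times_{j\in\mathcal J}[x_j,y_j]$. Derivatives at the boundary of a box are one-sided. Random variables carry tildes.

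## 2. Problem Formulation and Preliminaries

The buyer's value profile $\boldsymbol v$ belongs to $\mathcal V=[\mathbf 0,\overline{\boldsymbol v}]$, and the seller's cost vector satisfies $\mathbf 0\le\boldsymbol c<\overline{\boldsymbol v}$. Remark 2 removes the strict inequality from Theorem 1. We set

$$\boldsymbol d=\overline{\boldsymbol v}-\boldsymbol c,\qquad D=\mathbf 1^\top\boldsymbol d .$$

A mechanism consists of a Borel allocation rule $\boldsymbol q:\mathcal V\to[0,1]^J$ and a bounded Borel payment rule $m:\mathcal V\to\mathbb R$. A buyer who reports $\boldsymbol v$ obtains good $j$ with probability $q_j(\boldsymbol v)$ and pays $m(\boldsymbol v)$. If the report is truthful, his utility is

$$u(\boldsymbol v)=\boldsymbol q(\boldsymbol v)^\top\boldsymbol v-m(\boldsymbol v).$$

If his true profile is $\boldsymbol w$, the same report gives him $u(\boldsymbol v)+\boldsymbol q(\boldsymbol v)^\top(\boldsymbol w-\boldsymbol v)$. The usual constraints therefore take the following form.

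**Definition 1 (Feasibility).** A mechanism is *feasible* if it is incentive compatible and individually rational, that is,

$$u(\boldsymbol w)\ge u(\boldsymbol v)+\boldsymbol q(\boldsymbol v)^\top(\boldsymbol w-\boldsymbol v)\qquad\forall\,\boldsymbol v,\boldsymbol w\in\mathcal V,\tag{IC}$$

$$u(\boldsymbol v)\ge0\qquad\forall\,\boldsymbol v\in\mathcal V.\tag{IR}$$

The set of feasible mechanisms is denoted by $\mathcal X$.

Since $\mathbf 0\le\boldsymbol q\le\mathbf 1$, (IC) gives $u(\boldsymbol v)-u(\boldsymbol w)\le\|\boldsymbol v-\boldsymbol w\|_1$ for all $\boldsymbol v,\boldsymbol w\in\mathcal V$. Hence $u$ is Lipschitz continuous.

The seller's regret at $\boldsymbol v$ is

$$r(\boldsymbol v)=\mathbf 1^\top(\boldsymbol v-\boldsymbol c)^+-\big(m(\boldsymbol v)-\boldsymbol q(\boldsymbol v)^\top\boldsymbol c\big),$$

and her problem is

$$z^\star=\inf_{(\boldsymbol q,m)\in\mathcal X}\ \sup_{\boldsymbol v\in\mathcal V}\ r(\boldsymbol v).\tag{MDP}$$

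Substituting $m(\boldsymbol v)=\boldsymbol q(\boldsymbol v)^\top\boldsymbol v-u(\boldsymbol v)$ yields

$$r(\boldsymbol v)=\big(\mathbf 1-\boldsymbol q(\boldsymbol v)\big)^\top(\boldsymbol v-\boldsymbol c)+u(\boldsymbol v)\qquad\text{whenever }\boldsymbol v\ge\boldsymbol c.\tag{1}$$

In words, regret is the surplus that is never realized plus the surplus left to the buyer.

## 3. Optimal Mechanism

Let $\boldsymbol a=\boldsymbol c+\boldsymbol d/e$. The separable mechanism of KRK is given by $q_j^\star(\boldsymbol v)=\hat q_j(v_j)$ and $m^\star(\boldsymbol v)=\sum_j\hat m_j(v_j)$, where

$$\big(\hat q_j(x),\hat m_j(x)\big)=\begin{cases}\Big(1+\log\dfrac{x-c_j}{d_j},\ \ x-\dfrac{d_j}{e}+c_j\log\dfrac{x-c_j}{d_j}\Big)&\text{if }a_j\le x\le\overline v_j,\\[2mm](0,0)&\text{if }0\le x<a_j.\end{cases}\tag{2}$$

It amounts to offering good $j$ at a random price with distribution function $\hat q_j$. We denote its utility and regret functions by $u^\star$ and $r^\star$.

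**Lemma 1.** *The mechanism $(\boldsymbol q^\star,m^\star)$ is feasible and has the following properties.*

*(i) The function $u^\star$ is continuously differentiable, $\nabla u^\star=\boldsymbol q^\star$, and $u^\star(\boldsymbol a)=0$.*

*(ii) We have $r^\star\le D/e$ on $\mathcal V$, with equality on $[\boldsymbol a,\overline{\boldsymbol v}]$.*

*Proof.* The function $\hat q_j$ is continuous and non-decreasing, with $\hat q_j(a_j)=0$ and $\hat q_j(\overline v_j)=1$. We have $u^\star(\boldsymbol v)=\sum_j\hat u_j(v_j)$, where

$$\hat u_j(x)=x\hat q_j(x)-\hat m_j(x)=(x-c_j)\log\frac{x-c_j}{d_j}+\frac{d_j}{e}\qquad\text{for }x\ge a_j,$$

and $\hat u_j(x)=0$ for $x\le a_j$. Differentiation gives $\hat u_j'=\hat q_j$, which proves (i). It also shows that each $\hat u_j$ is non-negative and convex. Thus (IR) holds, and (IC) is the tangent inequality for the convex function $u^\star$.

By (2), the profit from good $j$ is $\hat m_j(x)-c_j\hat q_j(x)=(x-a_j)^+$. Therefore

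$$r^\star(\boldsymbol v)=\sum_{j\in\mathcal J}\big[(v_j-c_j)^+-(v_j-a_j)^+\big]\le\sum_{j\in\mathcal J}(a_j-c_j)=\frac De,$$

with equality if $\boldsymbol v\ge\boldsymbol a$. $\square$

The next lemma supplies the lower bound.

**Lemma 2 (Comparison).** *Let $(\boldsymbol q,m)\in\mathcal X$ and $\boldsymbol b\in\mathcal V$, and let $\varphi:\mathcal V\to\mathbb R$ be continuously differentiable with $\varphi(\boldsymbol b)=0$. Then there is $\boldsymbol v\in[\boldsymbol b,\overline{\boldsymbol v}]$ such that*

$$u(\boldsymbol v)\ge\varphi(\boldsymbol v)\qquad\text{and}\qquad q_j(\boldsymbol v)\le\partial_j\varphi(\boldsymbol v)\ \text{ for every }j\text{ with }v_j<\overline v_j .$$

*Proof.* Let $\boldsymbol v$ maximize the continuous function $u-\varphi$ over $[\boldsymbol b,\overline{\boldsymbol v}]$. Then $u(\boldsymbol v)-\varphi(\boldsymbol v)\ge u(\boldsymbol b)\ge0$ by (IR). If $v_j<\overline v_j$ and $t>0$ is small, then (IC) and the maximality of $\boldsymbol v$ give

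$$t\,q_j(\boldsymbol v)\ \le\ u(\boldsymbol v+t\mathbf 1_{\{j\}})-u(\boldsymbol v)\ \le\ \varphi(\boldsymbol v+t\mathbf 1_{\{j\}})-\varphi(\boldsymbol v).$$

Divide by $t$ and let $t\downarrow0$. $\square$

**Theorem 1.** *The separable mechanism (2) solves (MDP), and $z^\star=\frac1e\mathbf 1^\top(\overline{\boldsymbol v}-\boldsymbol c)$.*

*Proof.* By Lemma 1, the mechanism (2) is feasible and has worst-case regret $D/e$. Take any $(\boldsymbol q,m)\in\mathcal X$ and apply Lemma 2 with $\boldsymbol b=\boldsymbol a$ and $\varphi=u^\star$. The resulting profile $\boldsymbol v\in[\boldsymbol a,\overline{\boldsymbol v}]$ satisfies $u(\boldsymbol v)\ge u^\star(\boldsymbol v)$ and $\boldsymbol q(\boldsymbol v)\le\boldsymbol q^\star(\boldsymbol v)$. Indeed, the lemma covers the coordinates with $v_j<\overline v_j$, and in all others $q_j^\star(\boldsymbol v)=1$. As $\boldsymbol v\ge\boldsymbol c$, identity (1) gives $r(\boldsymbol v)\ge r^\star(\boldsymbol v)=D/e$. $\square$

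**Remark 1.** The lower bound never uses the formula (2). It needs only that $u^\star$ is smooth with gradient $\boldsymbol q^\star$ and vanishes at $\boldsymbol a\ge\boldsymbol c$, that each good is allocated with certainty at its highest value, and that regret is constant on $[\boldsymbol a,\overline{\boldsymbol v}]$. The number of goods plays no role, so the proof is the same for $J$ goods as for one.

**Remark 2.** Suppose that $c_j\ge\overline v_j$ for some goods. For these, set $a_j=\overline v_j$ and $(\hat q_j,\hat m_j)=(0,0)$. They contribute nothing to $u^\star$ or $r^\star$, so Lemma 1 holds with $D=\mathbf 1^\top(\overline{\boldsymbol v}-\boldsymbol c)^+$. In (1), the term of such a good becomes $q_j(\boldsymbol v)(c_j-v_j)$, which is non-negative for every mechanism and zero for the separable one. The proof of Theorem 1 thus still yields $r(\boldsymbol v)\ge r^\star(\boldsymbol v)$, and $z^\star=\frac1e\mathbf 1^\top(\overline{\boldsymbol v}-\boldsymbol c)^+$.

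This completes the proof of the separation theorem. We return to the assumption $\boldsymbol c<\overline{\boldsymbol v}$ and recover the equilibrium of the game in which nature chooses a distribution $\mathbb P$ on $\mathcal V$. The seller's loss in this game is $z(\boldsymbol q,m;\mathbb P)=\mathbb E_{\mathbb P}[r(\tilde{\boldsymbol v})]$.

Let $\tilde s$ have density $1/(es^2)$ on $[1/e,1)$ and an atom of mass $1/e$ at $1$. The law $\mathbb P^\star$ of $\boldsymbol c+\tilde s\boldsymbol d$ is the comonotonic distribution found by KRK.

**Theorem 2.** *For every $(\boldsymbol q,m)\in\mathcal X$ and every probability distribution $\mathbb P$ on $\mathcal V$,*

$$z(\boldsymbol q^\star,m^\star;\mathbb P)\ \le\ z(\boldsymbol q^\star,m^\star;\mathbb P^\star)=\frac De\ \le\ z(\boldsymbol q,m;\mathbb P^\star).$$

*Proof.* The first inequality and the equality follow from Lemma 1(ii), because $\mathbb P^\star$ is supported in $[\boldsymbol a,\overline{\boldsymbol v}]$.

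For the last inequality we use the envelope calculation of Myerson (1981). Put $U(s)=u(\boldsymbol c+s\boldsymbol d)$ and $f(s)=\boldsymbol q(\boldsymbol c+s\boldsymbol d)^\top\boldsymbol d$ for $s\in[1/e,1]$. The function $U$ is Lipschitz, and (IC) gives $U(t)\ge U(s)+(t-s)f(s)$. Hence $U'=f$ almost everywhere, and so $(U(s)/s)'=(sf(s)-U(s))/s^2$ almost everywhere. Since $U(s)/s$ is Lipschitz on $[1/e,1]$, integration gives

$$\mathbb E\big[\tilde sf(\tilde s)-U(\tilde s)\big]=\frac1e\Big[\frac{U(s)}{s}\Big]_{1/e}^{1}+\frac{f(1)-U(1)}{e}=\frac{f(1)}{e}-U(1/e)\le\frac De,$$

where we used $\boldsymbol q\le\mathbf 1$ and (IR). By (1), $r(\boldsymbol c+s\boldsymbol d)=sD-\big(sf(s)-U(s)\big)$. As $\mathbb E[\tilde s]=2/e$, the expected regret is at least $2D/e-D/e=D/e$. $\square$

## 4. Optimal Deterministic Mechanism

A mechanism is *deterministic* if $\boldsymbol q$ takes values in $\{0,1\}^J$. The feasible deterministic mechanisms include all menus of bundle prices in which the empty bundle is free.

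Let $\boldsymbol p=\frac12(\overline{\boldsymbol v}+\boldsymbol c)$. Consider the mechanism that charges $\mathbf 1_{\mathcal S}^\top\boldsymbol p$ for bundle $\mathcal S$ and assigns the buyer a utility-maximizing bundle, with ties broken by any Borel rule. We call it *separate pricing at $\boldsymbol p$*.

**Theorem 3.** *Separate pricing at $\boldsymbol p$ minimizes the worst-case regret over all feasible deterministic mechanisms. The minimum is $\frac12\mathbf 1^\top(\overline{\boldsymbol v}-\boldsymbol c)$.*

*Proof.* We evaluate the mechanism (Step 1) and then bound the regret of all others (Step 2).

*Step 1.* The mechanism is feasible because the buyer receives his favorite entry of a menu that contains the free empty bundle. If good $j$ is sold, it contributes $v_j-p_j\le d_j/2$ to the regret. Otherwise $v_j\le p_j$, and it contributes $(v_j-c_j)^+\le d_j/2$. The worst-case regret is thus at most $D/2$.

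*Step 2.* Let $(\boldsymbol q,m)\in\mathcal X$ be deterministic, and fix $\theta\in(0,1)$. Apply Lemma 2 with $\boldsymbol b=\boldsymbol p$ and $\varphi(\boldsymbol w)=\theta\,\mathbf 1^\top(\boldsymbol w-\boldsymbol p)$. By (1), the resulting profile $\boldsymbol v\in[\boldsymbol p,\overline{\boldsymbol v}]$ satisfies

$$r(\boldsymbol v)\ge\sum_{j\in\mathcal J}\Big[\big(1-q_j(\boldsymbol v)\big)(v_j-c_j)+\theta\,(v_j-p_j)\Big].$$

Both terms in each bracket are non-negative. If $v_j=\overline v_j$, the second equals $\theta d_j/2$. If $v_j<\overline v_j$, then $q_j(\boldsymbol v)\le\theta<1$ forces $q_j(\boldsymbol v)=0$, so the first is at least $d_j/2$. Hence the worst-case regret is at least $\theta D/2$. Letting $\theta\uparrow1$ completes the proof. $\square$

Theorems 1 and 3 recover the conclusion of KRK that forgoing randomization multiplies the minimax regret by exactly $e/2$.

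## References

Bergemann D, Schlag K (2008) Pricing without priors. *Journal of the European Economic Association* 6(2–3):560–569.

Börgers T, Li J, Wang K (2024) Undominated mechanisms. Working paper.

Carroll G (2017) Robustness and separation in multidimensional screening. *Econometrica* 85(2):453–488.

Crandall MG, Lions PL (1983) Viscosity solutions of Hamilton–Jacobi equations. *Transactions of the American Mathematical Society* 277(1):1–42.

Koçyiğit Ç, Kuhn D, Rujeerapaiboon N (2024) Regret minimization and separation in multi-bidder, multi-item auctions. *INFORMS Journal on Computing*, doi:10.1287/ijoc.2022.0275.

Koçyiğit Ç, Rujeerapaiboon N, Kuhn D (2022) Robust multidimensional pricing: Separation without regret. *Mathematical Programming* 196:841–874.

Manelli AM, Vincent DR (2007) Multidimensional mechanism design: Revenue maximization and the multiple-good monopoly. *Journal of Economic Theory* 137(1):153–185.

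Myerson RB (1981) Optimal auction design. *Mathematics of Operations Research* 6(1):58–73.

Riley J, Zeckhauser R (1983) Optimal selling strategies: When to haggle, when to hold firm. *Quarterly Journal of Economics* 98(2):267–289.

Rochet JC (1985) The taxation principle and multi-time Hamilton–Jacobi equations. *Journal of Mathematical Economics* 14(2):113–128.

Rochet JC (1987) A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics* 16(2):191–200.

Zhang W (2022) Auctioning multiple goods without priors. arXiv:2204.13726.
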